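# Sharp spectral bounds for limited memory preconditioners of symmetric indefinite matrices without spectral projections

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a symmetric indefinite matrix $A$, the limited memory preconditioner (LMP) built on $k$ arbitrary vectors may be undefined or may create arbitrarily large eigenvalues. Gratton, Mercier, Tardieu and Vasseur excluded this behaviour for vectors that have been projected with the matrix sign function. We replace the projection by an enrichment: the given vectors are kept, and at most $k$ vectors are added from their block Krylov space of depth $m\ge2$. Three results are proved for nonsingular $A$, in exact arithmetic. First, for spectra in $[-a,b]$, we determine exactly which larger intervals $[-\alpha,\beta]$ can always be made to contain the preconditioned eigenvalues, apart from those placed at 1. One added vector per outlying eigenvalue is then necessary and sufficient. Secondly, the known bound on the ratio of the extreme eigenvalue moduli holds for a suitable enrichment of any vectors, up to a factor $c_m$ that depends on $m$ alone. This factor is optimal for enrichments of depth $m$, with $c_2=\sqrt2$, $c_3<1.041$ and $c_4<1.0012$. Third, if a bound $L\ge\|A\|_2$ is known, an enrichment can be computed from a few matrix-vector products. For Ritz vectors of a Lanczos run, three extra products and at most one extra vector keep the moduli of the remaining eigenvalues between $\|A^{-1}\|_2^{-1}$ and $1.0012\,L$.

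KEY WORDS: limited memory; preconditioners; symmetric indefinite matrices; interlacing; block Krylov spaces; Ritz vectors

## 1. INTRODUCTION

When several linear systems share a coefficient matrix, vectors collected during one solve can be turned into a preconditioner for the next ones. Limited memory preconditioners do this with a block quasi-Newton formula that moves $k$ eigenvalues to 1. The update is safe only if the other eigenvalues remain under control. This paper studies what such control costs when the matrix is indefinite.

For positive definite matrices it costs nothing. Following Morales and Nocedal [1], Gratton, Sartenaer and Tshimanga [2] proved that the other eigenvalues interlace those of $A$ for every choice of vectors. Related updates are surveyed in [3]. The effect of inexact spectral information in the definite case is analyzed in [4] and, more recently, in [5, 6].

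For indefinite matrices, Gratton, Mercier, Tardieu and Vasseur [7] showed that the spectrum can expand. Their main theorem restores nonexpansion when every vector lies in the positive or the negative invariant subspace of $A$. Enforcing this hypothesis involves the sign function, whose uniform polynomial approximation requires a degree proportional to the condition number [8]. The large-scale experiments in [7] therefore use unprojected Ritz vectors, which that theorem does not cover. Gaul [9] described the spectrum of the closely related deflated operator for general subspaces, breakdowns of deflated methods are treated in [10], and an update for general matrices is proposed in [11]. We know of no earlier result that recovers the bound of [7] for this preconditioner, with arbitrary prescribed vectors, at a cost independent of the condition number.

Our objective is such a result, with the best constants. We keep the preconditioner formula and the given vectors, and append a few vectors from a short block Krylov space. Enlarging an unsafe pivot block is the idea behind Bunch–Kaufman pivoting [12] and look-ahead Lanczos methods [13]. Our test for safety splits a subspace into a positive and a negative part, as do the criteria of Lewin and Séré for the absence of spectral pollution [14]. The new step is an exact reduction of the enrichment problem, for any number of vectors, to two scalar Chebyshev problems.

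Section 2 recalls the results of [7]. Section 3 contains the main result, Theorem 3, and the optimal condition number bound, Corollary 1. Section 4 gives the resulting algorithm and applies it to Ritz vectors. Section 5 concludes.

## 2. LIMITED MEMORY PRECONDITIONERS WITH PROJECTED VECTORS

This section fixes the notation and states the theorem to be improved.

### 2.1. Notation

Throughout, $A\in\mathbb R^{N\times N}$ is symmetric and nonsingular, with spectrum $\Lambda(A)$. Its positive and negative invariant subspaces are $\mathcal I_+$ and $\mathcal I_-$, of dimensions $N_+$ and $N_-$. The *moduli* of its positive and negative eigenvalues are $\sigma_1^\pm\le\dots\le\sigma_{N_\pm}^\pm$, and we set $\sigma_j^\pm=\infty$ for $j>N_\pm$.

For a symmetric matrix $B$, the numbers of positive and negative eigenvalues are $\mathrm{In}_+(B)$ and $\mathrm{In}_-(B)$. We write $B|_{\mathcal X}=X^TBX$, where $X$ is an orthonormal basis of the subspace $\mathcal X$. The symbols $\preceq$, $\dagger$ and $\mathcal R(\cdot)$ denote the semidefinite order, the pseudoinverse and the range.

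### 2.2. The preconditioner and its spectrum

**Definition 1**
Let $S\in\mathbb R^{N\times d}$ have full column rank. The subspace $\mathcal S=\mathcal R(S)$ is *admissible* if $S^TAS$ is nonsingular. Its LMP is then
$$H=\big(I-S(S^TAS)^{-1}S^TA\big)\big(I-AS(S^TAS)^{-1}S^T\big)+S(S^TAS)^{-1}S^T. \tag{1}$$

The matrix $H$ depends only on $\mathcal S$ and satisfies $HAS=S$. For any subspace, admissible or not, we put $C_{\mathcal S}=A^{-1}|_{\mathcal S^\perp}$.

**Theorem 1** ([7, Theorem 2 and its proof]; see also [9, Corollary 3.25])
If $\mathcal S$ is admissible, then $\mathcal S^\perp$ is invariant under $AH$, which acts on it as $C_{\mathcal S}^{-1}$. The eigenvalues of $AH$, and hence of $HA$, are 1, repeated $d$ times, and the eigenvalues of $C_{\mathcal S}^{-1}$.

We call the eigenvalues of $C_{\mathcal S}^{-1}$ *nontrivial*. The moduli of the positive and negative ones are denoted by $\mu_1^\pm\le\mu_2^\pm\le\cdots$. As in [7], the condition number $\kappa(HA)$ means the ratio of the largest to the smallest eigenvalue modulus.

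### 2.3. Nonexpansion for projected vectors

**Theorem 2** ([7, Theorem 5])
Let $S=[S_+,S_-]$ have full column rank, where $S_\pm$ has $k_\pm$ columns, all in $\mathcal I_\pm$. Then $\sigma_j^\pm\le\mu_j^\pm\le\sigma_{j+k_\pm}^\pm$ for $1\le j\le N_\pm-k_\pm$, and
$$\kappa(HA)\le\bar\kappa(A):=\frac{\max\{1,\|A\|_2\}}{\min\{1,\|A^{-1}\|_2^{-1}\}}. \tag{2}$$

Without the projection, no multiple of (2) is valid. For $A=\mathrm{diag}(1,-1)$ and $S=(\cos\phi,\sin\phi)^T$, we have $\bar\kappa(A)=1$, while the nontrivial eigenvalue is $-1/\cos2\phi$. This $S$ is the Ritz vector of a one-step Lanczos run.

## 3. LIMITED MEMORY PRECONDITIONERS WITH ENRICHED VECTORS

We now allow arbitrary vectors. Lemmas 1–6 prepare the main result, which is stated in Section 3.5.

### 3.1. Definition

Fix numbers $0<a<\alpha$ and $0<b<\beta$, and assume $\Lambda(A)\subset[-a,b]$. The interval $[-\alpha,\beta]$ is the target for the nontrivial eigenvalues. Fix also $m\ge2$ and put $n=m-1$.

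Let $\tilde S\in\mathbb R^{N\times k}$ be any matrix of full column rank. Its range $\tilde{\mathcal S}$ need not be admissible. Set
$$\mathcal K=\tilde{\mathcal S}+A\tilde{\mathcal S}+\dots+A^{m-1}\tilde{\mathcal S},\qquad r=\dim(\tilde{\mathcal S}+A\tilde{\mathcal S})-k\le k .$$

**Definition 2**
An *enrichment of depth $m$* is a subspace $\mathcal S$ with $\tilde{\mathcal S}\subset\mathcal S\subset\mathcal K$. The *outlier count* $\nu(\mathcal S)$ of any subspace $\mathcal S$ is the number of eigenvalues of $C_{\mathcal S}$ in $(-1/\alpha,1/\beta)$, counted with multiplicity.

For admissible $\mathcal S$, this is the number of nontrivial eigenvalues outside $[-\alpha,\beta]$. Whether these can be removed is decided by the following quantity.

**Definition 3**
With $\rho(x)=\sqrt{(1+x/\alpha)/(1-x/\beta)}$, let
$$\Gamma_m(a,b;\alpha,\beta)=\max\Big\{\frac{q(b)}{\rho(b)}:\ q\in\mathbb R[x],\ \deg q\le m-1,\ |q|\le\rho\text{ on }[-a,0]\Big\}.$$

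The condition of interest is
$$\Gamma_m(a,b;\alpha,\beta)\ge1\quad\text{and}\quad\Gamma_m(b,a;\beta,\alpha)\ge1. \tag{3}$$
The two inequalities are exchanged when $A$ is replaced by $-A$.

### 3.2. Inertia and interlacing

Let $f_t(x)=x/(1-tx)$. For $t\notin\Lambda(A^{-1})$, put $F_t=f_t(A)=(A^{-1}-tI)^{-1}$. The subscripts $-$ and $+$ on $f$ and $F$ stand for $t=-1/\alpha$ and $t=1/\beta$. On $[-a,b]$, both $f_\pm(x)$ have the sign of $x$, and $f_+=\rho^2f_-$. Since $\partial_tf_t=f_t^2$,
$$F_-\preceq F_t\preceq F_+\qquad(-1/\alpha\le t\le1/\beta). \tag{4}$$

**Lemma 1**
Let $\mathcal S$ be any subspace and let $t\notin\Lambda(A^{-1})$.

(i) $t$ is an eigenvalue of $C_{\mathcal S}$ if and only if $F_t|_{\mathcal S}$ is singular.

(ii) If it is not, $C_{\mathcal S}$ has $\mathrm{In}_+(F_t)-\mathrm{In}_+(F_t|_{\mathcal S})$ eigenvalues larger than $t$.

(iii) If both $F_\pm|_{\mathcal S}$ are nonsingular, then $\nu(\mathcal S)=\dim\mathcal S-\mathrm{In}_+(F_-|_{\mathcal S})-\mathrm{In}_-(F_+|_{\mathcal S})$.

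*Proof*
The matrix $F_t$ maps $\{z\in\mathcal S:F_tz\in\mathcal S^\perp\}$ bijectively onto $\{y\in\mathcal S^\perp:F_t^{-1}y\in\mathcal S\}$. These sets represent the null spaces of $F_t|_{\mathcal S}$ and $C_{\mathcal S}-tI$, which gives (i).

If $F_t|_{\mathcal S}$ is nonsingular, its Schur complement in $F_t$ is $(C_{\mathcal S}-tI)^{-1}$. Additivity of inertia [15] gives (ii). For (iii), subtract the counts at $t=-1/\alpha$ and $t=1/\beta$, using $\mathrm{In}_+(F_\pm)=N_+$. □

Part (i) with $t=0$ shows that $\nu(\mathcal S)=0$ implies admissibility. Part (ii) gives the following variant of Cauchy's interlacing theorem.

**Lemma 2**
Let $\mathcal S$ be admissible and put $d_\pm=\dim\mathcal S-\dim(\mathcal S\cap\mathcal I_\mp)$. Then every nontrivial eigenvalue satisfies $\sigma_j^\pm\le\mu_j^\pm\le\sigma_{j+d_\pm}^\pm$.

*Proof*
For $t>0$, $F_t$ is negative definite on $\mathcal I_-$, so $0\le\mathrm{In}_+(F_t|_{\mathcal S})\le d_+$. Lemma 1(ii) with $t=1/\mu$ yields, for all but finitely many $\mu>0$,
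$$0\le\#\{j:\sigma_j^+<\mu\}-\#\{j:\mu_j^+<\mu\}\le d_+ .$$
This is the claim for positive eigenvalues. For negative ones, replace $A$ by $-A$. □

Thus nontrivial eigenvalues never approach the origin. The difficulty lies with the largest moduli, for which the upper bound in Lemma 2 can be infinite.

### 3.3. A family of polynomials

We first describe the extremal polynomial in Definition 3. Write $\Gamma=\Gamma_m(a,b;\alpha,\beta)$.

**Lemma 3**
(i) $\Gamma$ is continuous in $(\alpha,\beta)$ and strictly increasing in each of these variables.

(ii) There are a polynomial $p$ of degree $n$ and nodes $-a\le x_0<\dots<x_n\le0$ such that $|p|\le\rho$ on $[-a,0]$ and $p(x_i)=(-1)^{n-i}\rho(x_i)$. All roots of $p$ lie in $(-a,0)$. If $\ell_i$ are the Lagrange polynomials of the nodes, then
$$\Gamma=\frac{p(b)}{\rho(b)}=\sum_{i=0}^n|\ell_i(b)|\frac{\rho(x_i)}{\rho(b)}. \tag{5}$$

(iii) If $\Gamma\ge1$, then $p(0)=1$ and $p\ge\rho$ on $[0,b]$.

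*Proof*
(i) $\Gamma$ is the maximum of $q(b)$ subject to $\deg q\le n$ and
$$q(x)^2\le\frac{\alpha+x}{\alpha+b}\cdot\frac{\beta-b}{\beta-x}\qquad(-a\le x\le0). \tag{6}$$
The right-hand side is positive, jointly continuous, and strictly increasing in $\alpha$ and in $\beta$. Multiplying it by $c^2$, with $c>0$, multiplies the maximum by $c$. The claim follows by compactness of $[-a,0]$.

(ii) Take the monic polynomial of degree $n$ that minimizes $\max_{[-a,0]}|p|/\rho$, and rescale it so that this maximum is 1. The alternation theorem [16, Chapter 3] provides the nodes, and the roots lie between them. Since $\ell_i(b)$ has sign $(-1)^{n-i}$, every competitor $q$ in Definition 3 satisfies $q(b)\le\sum_i|\ell_i(b)|\rho(x_i)=p(b)$.

(iii) The polynomial $E=(1-x/\beta)p^2-(1+x/\alpha)$ has degree $2n+1$. It is nonpositive on $[-a,0]$ and vanishes at the nodes, with even multiplicity at any node in $(-a,0)$. Hence $x_0,\dots,x_{n-1}$ account for at least $2n-1$ zeros. As $E(b)\ge0>E(\beta)$, another zero lies in $[b,\beta)$.

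Therefore $x_n$ is a simple zero, which forces $x_n=0$, and $E$ has no zero in $(0,b)$. So $E$ changes sign at 0 and is positive on $(0,b)$. Finally, $p(0)=\rho(0)=1$ and $p>0$ on $[0,b]$. □

The next lemma turns the two inequalities (3) into a one-parameter family of polynomial inequalities.

**Lemma 4**
Assume (3). For every $\theta>0$ there is a polynomial $P$ of degree at most $n$ such that
$$f_-P^2\ge\theta^2f_+(1-P)^2\quad\text{on }[-a,b]. \tag{7}$$
If both inequalities in (3) are strict, $P$ can be chosen so that (7) is strict for $x\ne0$.

*Proof*
Since $f_+=\rho^2f_-$, it suffices to obtain
$$|P|\le\theta\rho\,|1-P|\ \text{ on }[-a,0],\qquad|P|\ge\theta\rho\,|1-P|\ \text{ on }[0,b]. \tag{8}$$
Put $\eta=\theta/(1+\theta)$ and $u(x)=(a+x)/(a+b)$. Exchanging $(a,\alpha)$ with $(b,\beta)$ replaces $\rho(x)$ by $1/\rho(-x)$. If $\check P$ solves the exchanged problem for $1/\theta$, then $1-\check P(-x)$ solves (8). This operation replaces $\eta$ by $1-\eta$ and $u(0)$ by $1-u(0)$, so we may assume $\eta\le u(0)$.

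We shall always take $P(0)=\eta$. The function $\psi=|P|/(\rho\,|1-P|)$ then satisfies $\psi(0)=\theta$. On $(-a,b)$ let
$$D=\frac1{a+x}+\frac1{b-x}=\frac{u'}{u(1-u)},$$
and note that $\rho'/\rho\le D/2$. Where $0<P<1$, we have $\psi'/\psi=P'/(P(1-P))-\rho'/\rho$. Hence $\psi$ is nondecreasing on any subinterval of $(-a,b)$ on which
$$0<P<1\quad\text{and}\quad P'/P\ge(1-P)D/2. \tag{9}$$
Let $p$ be the polynomial of Lemma 3.

*Case 1: $\eta\le1/p(b)$.* Take $P=\eta p$. On $[-a,0]$ we have $|P|\le\eta\rho\le\eta$, so $|P|\le\theta\rho(1-\eta)\le\theta\rho(1-P)$. On $[0,b]$ the polynomial $p$ increases, so $\eta\le P\le1$ and $P\ge\eta\rho\ge\theta\rho(1-P)$.

*Case 2: $1/p(b)<\eta<u(0)^n$.* Let $\xi_1,\dots,\xi_n$ be the roots of $p$. For $0\le\lambda\le1$, put
$$\zeta_i=-a+\lambda(a+\xi_i),\qquad P_i=\frac{x-\zeta_i}{b-\zeta_i},\qquad P=\prod_{i=1}^nP_i .$$
The value $P(0)$ is $u(0)^n$ at $\lambda=0$ and $1/p(b)$ at $\lambda=1$. Choose $\lambda\in(0,1)$ with $P(0)=\eta$. Put $x_*=-a+\lambda a<0$, so that all $\zeta_i$ lie in $(-a,x_*)$.

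On $[x_*,b)$ we have $0<P_i<1$ and $P_i'/P_i\ge(1-P_i)D$. Indeed, after clearing denominators, the last inequality reads $(a+\zeta_i)(b-x)\ge0$. Summing over $i$ and using $\sum_i(1-P_i)\ge1-P$ gives (9). Since $P(b)=1$, this proves (8) on $[x_*,b]$, and also $\psi(x_*)\le\theta$.

For $x\in[-a,x_*]$, write $x=-a+\lambda v$ with $0\le v\le a$. Then $P(x)/P(x_*)=p(v-a)$, and
$$\frac{\rho(x)^2}{\rho(x_*)^2}=\frac{\alpha-a+\lambda v}{\alpha-a+\lambda a}\cdot\frac{\beta+a-\lambda a}{\beta+a-\lambda v}\ \ge\ \rho(v-a)^2 .$$
The inequality holds because both fractions are nonincreasing in $\lambda$ and there is equality at $\lambda=1$. Consequently $|P(x)|\le P(x_*)\rho(x)/\rho(x_*)\le P(x_*)$, and so $\psi(x)\le\psi(x_*)\le\theta$.

*Case 3: $u(0)^n\le\eta\le u(0)$.* Choose $P=\tau u^j+(1-\tau)u^{j+1}$ with $P(0)=\eta$, where $0\le\tau\le1$ and $1\le j\le n-1$. If $n=1$, take $j=\tau=1$. On $(-a,b)$ we have $P'/P\ge ju'/u$ and $1-P\le(j+1)(1-u)\le2j(1-u)$. Thus (9) holds on all of $(-a,b)$, and (8) follows.

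Finally, suppose that (3) is strict. By Lemma 3(i) it remains true for slightly smaller values of $\alpha$ and $\beta$. Take the polynomial $P$ for those values. Returning to $\alpha$ and $\beta$ strictly increases $f_-(x)$ and strictly decreases $f_+(x)$ for $x\ne0$. As $P$ and $1-P$ have no common zero, (7) becomes strict. □

### 3.4. Construction of the enrichment

We need a fact about pairs of quadratic forms. The case $l=1$ is Yuan's lemma [17], and the complex analogue is closely related to the description of higher rank numerical ranges by Li and Sze [18]. We claim no novelty for it, but include a constructive proof over the reals. It uses the generic case of the canonical form of symmetric pencils [19].

**Lemma 5**
Let $\Phi$ and $\Psi$ be real symmetric matrices with $\mathrm{In}_+((1-\tau)\Phi+\tau\Psi)\ge l$ for all $\tau\in[0,1]$. Then both are positive definite on a common subspace of dimension $l$.

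*Proof*
By compactness of $[0,1]$, the hypothesis survives small perturbations. Nonsingular pairs for which $\Phi^{-1}\Psi$ has simple eigenvalues are dense. After subtracting suitable small positive definite matrices from $\Phi$ and $\Psi$, we may assume that the pair is of this kind.

The eigenvectors $z_i$ of $\Phi^{-1}\Psi$ satisfy $z_i^T\Phi z_j=z_i^T\Psi z_j=0$ for $i\ne j$, and both quantities are nonzero for $i=j$. Hence the real space splits into lines and planes that are mutually orthogonal for both forms.

A plane has the form $\{\mathrm{Re}(\zeta z):\zeta\in\mathbb C\}$, where $z$ belongs to a nonreal eigenvalue $\lambda$. On it the two forms take the values $\mathrm{Re}\,w$ and $\mathrm{Re}(\lambda w)$, where $w=\zeta^2z^T\Phi z/2$ ranges over $\mathbb C$. So the plane contains a vector at which both forms are positive, and no combination of the forms is positive definite on it.

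On a line spanned by $z_i$, consider the affine function $e_i(\tau)=z_i^T((1-\tau)\Phi+\tau\Psi)z_i$. It either has a constant sign on $[0,1]$ or vanishes at some $\tau_i\in(0,1)$. In the latter case, scale $z_i$ so that $e_i=\tau-\tau_i$ (a *rising* index) or $e_i=\tau_i-\tau$ (a *falling* index). The $\tau_i$ are distinct, because the corresponding eigenvalues are $1-1/\tau_i$. If $i$ is rising, $j$ is falling and $\tau_i<\tau_j$, both forms equal $\tau_j-\tau_i>0$ at $z_i+z_j$.

Scan the $\tau_i$ in increasing order, and pair each falling index with an unused earlier rising index whenever one exists. Let $\tau_*$ lie just to the right of the last unpaired falling index, or let $\tau_*=0$ if there is none. Every rising index to the left of $\tau_*$ is paired on that side. Every falling index to the right of $\tau_*$ is paired on that side. The number of pairs therefore equals the number of sign-changing $e_i$ that are positive at $\tau_*$.

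Select one common positive vector from each plane, from each line with $e_i>0$ on $[0,1]$, and from each pair. These vectors are mutually orthogonal for both forms. Their number is at least $\mathrm{In}_+((1-\tau_*)\Phi+\tau_*\Psi)\ge l$. □

The matrices $F_\pm$ involve resolvents of $A$. To obtain a construction that uses only products with $A$, we allow $A$ to be replaced by symmetric matrices $A_\pm$ such that
$$-aI\preceq A_-\preceq A\preceq A_+\preceq bI,\qquad A_\pm y=Ay\quad(y\in\mathcal K). \tag{10}$$
One possible choice is $A_\pm=A$. Put $Q_-=f_-(A_-)$ and $Q_+=f_+(A_+)$. We have $f_-(x)=\alpha-\alpha^2/(\alpha+x)$ and $f_+(x)=\beta^2/(\beta-x)-\beta$, and inversion reverses the order of positive definite matrices. Hence
$$Q_-\preceq F_-\preceq F_+\preceq Q_+. \tag{11}$$

We call $(\alpha,\beta)$ *regular* if the four matrices $Q_\pm|_{\tilde{\mathcal S}}$ and $Q_\pm|_{\mathcal K}$ are nonsingular. This excludes only finitely many values of $\alpha$ and of $\beta$. Indeed, for $-1/a<t<1/b$, the derivative of $f_t(A_\pm)$ is $f_t(A_\pm)^2$. It is positive definite on $\mathcal K$, because $A_\pm y=Ay\ne0$ for nonzero $y\in\mathcal K$. Each eigenvalue of the four matrices is thus strictly monotone in $t$.

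**Lemma 6**
Assume that (10) holds, that both inequalities in (3) are strict, and that $(\alpha,\beta)$ is regular. Put
$$l=k-\mathrm{In}_+(Q_-|_{\tilde{\mathcal S}})-\mathrm{In}_-(Q_+|_{\tilde{\mathcal S}}). \tag{12}$$
Then $0\le l\le r$, and there is an enrichment $\mathcal S$ of depth $m$ and dimension $k+l$ with $\nu(\mathcal S)=0$.

*Proof*
*Step 1: bounds on $l$.* Relation (11) gives $l\ge0$. The subspace $\{s\in\tilde{\mathcal S}:As\in\tilde{\mathcal S}\}$ has dimension $k-r$. Split it as $\mathcal X_+\oplus\mathcal X_-$, with $\pm s^TAs\ge0$ on $\mathcal X_\pm$.

For nonzero $s\in\mathcal X_+$, the vector $y=(I+A/\alpha)s=(I+A_-/\alpha)s$ lies in $\tilde{\mathcal S}$, and
$$y^TQ_-y=s^TAs+\|As\|_2^2/\alpha>0 .$$
For nonzero $s\in\mathcal X_-$, the vector $y=(I-A/\beta)s\in\tilde{\mathcal S}$ similarly gives $y^TQ_+y=s^TAs-\|As\|_2^2/\beta<0$. The two inertia counts in (12) therefore sum to at least $k-r$.

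*Step 2: a vector inequality.* Fix $\theta>0$, and let $P$ satisfy (7) strictly for $x\ne0$. Define
$$g=f_-P^2-\theta^2f_+(1-P)^2,\qquad g_-=\frac{\beta-x}{\alpha+\beta}\,g,\qquad g_+=\frac{\alpha+x}{\alpha+\beta}\,g .$$
Since $g=g_-+g_+$, we can set
$$h=f_-P^2-g_-=\theta^2f_+(1-P)^2+g_+ .$$
The only possible finite pole of the first expression is $-\alpha$, and that of the second is $\beta$. Thus $h$ is a polynomial. Its growth at infinity shows that $\deg h\le2m-1$.

Let $s\in\tilde{\mathcal S}$ be nonzero. By (10), $A_\pm^js=A^js$ for $0\le j\le m$. Hence $P(A_\pm)s=P(A)s$ and $s^Th(A_-)s=s^Th(A_+)s$. With $y_1=P(A)s$ and $y_2=y_1-s$, it follows that
$$y_1^TQ_-y_1-\theta^2y_2^TQ_+y_2=s^Tg_-(A_-)s+s^Tg_+(A_+)s>0. \tag{13}$$
The inequality holds because $g_\pm$ vanish at 0 and are positive elsewhere on $[-a,b]$, while $A_\pm s=As\ne0$.

*Step 3: Schur complements.* Write $\mathcal K=\tilde{\mathcal S}\oplus\mathcal W$, with orthogonal summands. Let $\Phi$ be the Schur complement of $Q_-|_{\tilde{\mathcal S}}$ in $Q_-|_{\mathcal K}$. Let $-\Psi$ be that of $Q_+|_{\tilde{\mathcal S}}$ in $Q_+|_{\mathcal K}$. Both are nonsingular forms on $\mathcal W$.

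Regard the left-hand side of (13) as a quadratic form on all pairs
$$(y_1,y_2)=(s_1+w,\ s_2+w),\qquad s_1,s_2\in\tilde{\mathcal S},\quad w\in\mathcal W .$$
Completing the squares in $s_1$ and $s_2$ shows that it is congruent to
$$\mathrm{diag}\big(Q_-|_{\tilde{\mathcal S}},\ -\theta^2Q_+|_{\tilde{\mathcal S}},\ \Phi+\theta^2\Psi\big).$$
The pairs of Step 2 are of this type, and they form a subspace of dimension $k$ because $y_1-y_2=s$. The form is positive definite there. By (12), $\mathrm{In}_+(\Phi+\theta^2\Psi)\ge l$ for every $\theta>0$. Since $\Phi$ and $\Psi$ are nonsingular, the limits $\theta\to0$ and $\theta\to\infty$ give the same bound for $\Phi$ and for $\Psi$.

*Step 4: the enrichment.* Lemma 5 provides a subspace $\mathcal U\subset\mathcal W$ of dimension $l$ on which $\Phi$ and $\Psi$ are positive definite. Put $\mathcal S=\tilde{\mathcal S}\oplus\mathcal U$. Additivity of inertia gives
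$$\mathrm{In}_+(Q_-|_{\mathcal S})+\mathrm{In}_-(Q_+|_{\mathcal S})=(k-l)+2l=\dim\mathcal S .$$
Let $t\in[-1/\alpha,1/\beta]$. By (4) and (11), $F_t|_{\mathcal S}$ has at least $\mathrm{In}_+(Q_-|_{\mathcal S})$ positive and at least $\mathrm{In}_-(Q_+|_{\mathcal S})$ negative eigenvalues. It is therefore nonsingular, and Lemma 1(i) gives $\nu(\mathcal S)=0$. □

### 3.5. Optimal enclosure of the spectrum of $HA$

We can now state the main result.

**Theorem 3**
Let $m\ge2$, $0<a<\alpha$ and $0<b<\beta$. In (a) and (b), $A$ is any nonsingular symmetric matrix with $\Lambda(A)\subset[-a,b]$, and $\tilde S$ is any matrix with $k$ independent columns.

(a) If (3) holds, there is an admissible enrichment $\mathcal S$ of depth $m$ with
$$\dim\mathcal S=k+\nu(\tilde{\mathcal S})\le k+r\le2k,$$
whose LMP satisfies $HA\tilde S=\tilde S$ and, with $d_\pm$ as in Lemma 2,
$$\sigma_j^+\le\mu_j^+\le\min\{\sigma^+_{j+d_+},\beta\},\qquad\sigma_j^-\le\mu_j^-\le\min\{\sigma^-_{j+d_-},\alpha\} \tag{14}$$
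for all nontrivial eigenvalues. No admissible subspace of $\mathbb R^N$ of smaller dimension contains $\tilde{\mathcal S}$ and satisfies (14).

(b) If both inequalities in (3) are strict, an admissible enrichment of depth $m$ and dimension at most $k+r$ satisfying (14) can be computed, together with its LMP. The computation uses $a,b,\alpha,\beta$, $\tilde S$, $A\tilde S$ and at most $(m-1)r$ further products of $A$ with a vector.

(c) If (3) fails, then for every $k\ge1$ there are a nonsingular symmetric $A$ with extreme eigenvalues $-a$ and $b$, and a matrix $\tilde S$ with $k$ independent columns, such that every admissible enrichment of depth $m$ has a nontrivial eigenvalue outside $[-\alpha,\beta]$.

*Proof*
(a) Take $A_\pm=A$, and choose regular pairs $(\alpha_i,\beta_i)$ that decrease strictly to $(\alpha,\beta)$. By Lemma 3(i), each pair satisfies (3) strictly. By Lemma 1(iii), the corresponding number (12) counts the eigenvalues of $C_{\tilde{\mathcal S}}$ in $(-1/\alpha_i,1/\beta_i)$. It equals $\nu(\tilde{\mathcal S})$ for large $i$.

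Lemma 6 gives enrichments $\mathcal S_i$ of dimension $k+\nu(\tilde{\mathcal S})\le k+r$ such that $C_{\mathcal S_i}$ has no eigenvalue in $(-1/\alpha_i,1/\beta_i)$. A subsequence converges to an enrichment $\mathcal S$ of the same dimension. Continuity of eigenvalues gives $\nu(\mathcal S)=0$. Thus $\mathcal S$ is admissible, and Lemma 2 yields (14). The inclusion $\tilde{\mathcal S}\subset\mathcal S$ gives $HA\tilde S=\tilde S$.

If $\mathcal S'\supset\tilde{\mathcal S}$ has dimension $k+j$, then $C_{\mathcal S'}$ is a compression of $C_{\tilde{\mathcal S}}$ of codimension $j$. Cauchy's interlacing theorem gives $\nu(\mathcal S')\ge\nu(\tilde{\mathcal S})-j$, which proves minimality.

(b) Write $\tilde{\mathcal S}+A\tilde{\mathcal S}=\tilde{\mathcal S}\oplus\mathcal Y$, with $\dim\mathcal Y=r$. Then $\mathcal K=\tilde{\mathcal S}+\mathcal Y+\dots+A^{m-2}\mathcal Y$. An orthonormal basis $V$ of $\mathcal K$ and the matrix $AV$ are therefore available after at most $(m-1)r$ further products.

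For $M\succeq0$, let $[M]_V=MV(V^TMV)^\dagger V^TM$. This equals $M^{1/2}\Pi M^{1/2}$, where $\Pi$ is the orthogonal projector onto $\mathcal R(M^{1/2}V)$. Hence $0\preceq[M]_V\preceq M$ and $[M]_VV=MV$. It follows that
$$A_-=-aI+[aI+A]_V,\qquad A_+=bI-[bI-A]_V \tag{15}$$
satisfy (10). These matrices depend on $A$ only through $AV$.

If necessary, decrease $\alpha$ and $\beta$ slightly, so that the pair is regular and (3) remains strict. Lemma 6 then applies. Its construction uses only $V^TQ_\pm V$, and $AS$ is obtained from $AV$.

(c) By symmetry, assume $\Gamma_m(a,b;\alpha,\beta)<1$. Take the nodes of Lemma 3, and move $x_n$ slightly to the left if it equals 0. By (5) and continuity, the numbers $\omega_i=|\ell_i(b)|\rho(x_i)/\rho(b)>0$ have sum $\omega<1$. Define
$$A=\mathrm{diag}(x_0,\dots,x_n,b),\qquad s=\Big(\sqrt{\tfrac{\omega_0}{|f_+(x_0)|}},\dots,\sqrt{\tfrac{\omega_n}{|f_+(x_n)|}},\sqrt{\tfrac1{f_+(b)}}\Big)^T,$$
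and let $\tilde S=s$. Then $s^TF_+s=1-\omega>0$.

A nonzero $y\in\mathcal K$ has the form $q(A)s$, with $q\ne0$ and $\deg q\le n$. Put $\Sigma=\sum_i\omega_iq(x_i)^2/\rho(x_i)^2>0$. Lagrange interpolation and the Cauchy–Schwarz inequality give
$$\frac{q(b)^2}{\rho(b)^2}\le\Big(\sum_i\omega_i\frac{|q(x_i)|}{\rho(x_i)}\Big)^2\le\omega\Sigma .$$
Therefore $y^TF_-y=q(b)^2/\rho(b)^2-\Sigma<0$.

For any enrichment $\mathcal S$, the largest eigenvalue of $F_t|_{\mathcal S}$ is thus negative at $t=-1/\alpha$ and positive at $t=1/\beta$. It vanishes in between, so $\nu(\mathcal S)\ge1$ by Lemma 1(i).

Both sign properties persist for a direct sum of $k$ copies of $(A,s)$. They also persist when nonzero diagonal entries from $[-a,b]$ are appended to $A$, with zero rows appended to $\tilde S$. Appending $-a$ completes the example. □

For the projected vectors of Theorem 2, we have $\nu(\tilde{\mathcal S})=0$ and $d_\pm=k_\pm$. Part (a) then adds no vector, and (14) reduces to the interlacing inequalities of that theorem. For general vectors, the shifts $d_\pm$ can be as large as $\dim\mathcal S$, which is the shift in the positive definite case [2].

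The matrices (15) are the extremal extensions of Krein [20], which also underlie Gauss–Radau bounds [21]. Parts (b) and (c) show that using them in place of $A$ loses none of the attainable intervals, except possibly those with equality in (3).

### 3.6. Explicit constants and the condition number

Condition (3) can be bracketed by elementary expressions.

**Lemma 7**
Let $\sinh\gamma=\sqrt{b/a}$ and $\Gamma=\Gamma_m(a,b;\alpha,\beta)$.

(i) If $\beta-b\ge(a+b)/\sinh^2((2m-3)\gamma)$, then $\Gamma>1$.

(ii) If $\Gamma\ge1$, then $\beta-b\ge b(1+\beta/\alpha)/\sinh^2((2m-2)\gamma)$.

*Proof*
Let $T_j$ be the Chebyshev polynomial of degree $j$.

(i) With $w=\sqrt{1+x/a}$, the function
$$q(x)=\sqrt{\frac{a(\beta-b)}{(a+b)(a+\beta)}}\ w\,T_{2m-3}(w)$$
is a polynomial of degree $m-1$ in $x$. On $[-a,0]$,
$$q(x)^2\le\frac{a+x}{a+b}\cdot\frac{\beta-b}{\beta+a}.$$
As $\alpha>a$, it satisfies (6) strictly, so $\Gamma>q(b)$. Moreover $q(b)^2=\frac{\beta-b}{\beta+a}\cosh^2((2m-3)\gamma)$, which is at least 1 under the stated assumption.

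(ii) Since $\rho\le1$ on $[-a,0]$, the extremal growth property of $T_{m-1}$ gives
$$\rho(b)\le\Gamma\rho(b)\le T_{m-1}(1+2b/a)=\cosh((2m-2)\gamma).$$
Now use $\rho(b)^2-1=b(1+\beta/\alpha)/(\beta-b)$. □

Exchanging $(a,\alpha)$ with $(b,\beta)$ gives the corresponding bounds for $\alpha-a$. For a symmetric interval, we obtain the counterpart of (2) for arbitrary vectors.

**Corollary 1**
For $m\ge2$, let $c_m$ be the unique $c>1$ with $\Gamma_m(1,1;c,c)=1$. For every nonsingular symmetric $A$ and every $\tilde S$ with $k$ independent columns, there is an admissible enrichment of depth $m$ and dimension at most $k+r$ such that all nontrivial eigenvalues $\mu$ satisfy
$$\|A^{-1}\|_2^{-1}\le|\mu|\le c_m\|A\|_2,\qquad\text{and hence}\qquad\kappa(HA)\le c_m\,\bar\kappa(A). \tag{16}$$
For each $k\ge1$, $c_m$ is the smallest constant for which either upper bound can be guaranteed, even if enrichments of depth $m$ and of any dimension are allowed. Moreover $c_2=\sqrt2$ and, with $\gamma=\log(1+\sqrt2)$,
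$$1+\frac2{\sinh^2((2m-2)\gamma)}\ \le\ c_m\ <\ 1+\frac2{\sinh^2((2m-3)\gamma)}. \tag{17}$$

*Proof*
Lemmas 3(i) and 7 give the existence and uniqueness of $c_m$, as well as (17). The quantity $\Gamma_m$ is unchanged by a common scaling of its four arguments. Theorem 3(a) with $a=b=\|A\|_2$ therefore gives (16).

Let $1<c<c_m$, and take the example of Theorem 3(c) with $a=b=1$ and $\alpha=\beta=c$. Append a diagonal entry $\delta$ with $0<\delta\le\min_i|x_i|$, so that $\bar\kappa(A)=1/\delta$. The corresponding eigenvector is orthogonal to $\mathcal K+A\mathcal K$, so $\delta$ remains an eigenvalue of $HA$. Every admissible enrichment also has a nontrivial eigenvalue of modulus greater than $c$. Hence $\kappa(HA)>c\,\bar\kappa(A)$.

Finally, let $m=2$ and $c=\sqrt2$, so that $\rho(\pm1)=\sqrt2\pm1$. The polynomial $p=1+\sqrt2\,x$ satisfies $p(1)=\rho(1)$ and
$$(1-x/c)p^2-(1+x/c)=\sqrt2\,x(1-x^2)\le0\quad\text{on }[-1,0].$$
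Every competitor satisfies $q(1)=2q(0)-q(-1)\le2+\rho(-1)=\rho(1)$. Thus $\Gamma_2(1,1;\sqrt2,\sqrt2)=1$. □

Since $\sinh3\gamma=7$ and $\sinh5\gamma=41$, relation (17) gives
$$c_3<1+\tfrac2{49}<1.041,\qquad c_4<1+\tfrac2{1681}<1.0012 .$$
It also shows that $c_m-1$ is of exact order $(1+\sqrt2)^{-4m}$. In particular, no fixed depth guarantees exact nonexpansion for all matrices and vectors.

## 4. APPLICATION TO THE RITZ LIMITED MEMORY PRECONDITIONER

We summarize the construction of Theorem 3(b), and then specialize it to the vectors used in the large-scale experiments of [7].

### 4.1. Computational cost and memory requirements

**Algorithm 1** Enrichment of $\tilde S$, given $A\tilde S$, bounds $a,b$, and a regular pair $(\alpha,\beta)$ satisfying (3) strictly

1. Compute an orthonormal basis $V=[\tilde Z,W]$ of $\mathcal K$, with $\mathcal R(\tilde Z)=\tilde{\mathcal S}$, and the matrix $AV$.
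2. Form $V^TQ_-V$ and $V^TQ_+V$ from (15).
3. Compute $l$ from (12). If $l=0$, return $S=\tilde S$.
4. Form the Schur complements $\Phi$ and $-\Psi$. As in Lemma 5, find $U$ with $l$ columns such that $U^T\Phi U$ and $U^T\Psi U$ are positive definite.
5. Return $S=[\tilde S,WU]$.

Only Step 1 uses products with $A$. The matrices (15) leave $\mathcal K+A\mathcal K$ invariant. In a basis of that space, Steps 2–4 involve dense matrices of order at most $k+mr$. The preconditioner is then stored and applied through (1), with at most $k+r$ columns in $S$.

### 4.2. Ritz vectors

Let $\tilde S$ contain any $k$ Ritz vectors of a Lanczos run with $A$, and let $v$ be the next Lanczos vector. The Lanczos relation gives $A\tilde S=\tilde S\Theta+vz^T$ for a diagonal matrix $\Theta$ and some $z\in\mathbb R^k$. Hence $r\le1$.

**Corollary 2**
Let $\tilde S$ and $v$ be as above.

(a) At least one of $\tilde S$ and $[\tilde S,v]$ defines an LMP with $\kappa(HA)\le\sqrt2\,\bar\kappa(A)$.

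(b) Let $L\ge\|A\|_2$ be known and let $c>c_m$. At most $m-1$ further products with $A$ and at most one added vector yield an LMP with $HA\tilde S=\tilde S$ whose nontrivial eigenvalues satisfy $\|A^{-1}\|_2^{-1}\le|\mu|\le cL$. Three products suffice for $c=1.0012$.

*Proof*
The only possible enrichments of depth 2 are $\mathcal R(\tilde S)$ and $\mathcal R([\tilde S,v])$, so (a) follows from Corollary 1. Part (b) is Theorem 3(b) with $a=b=L$ and $\alpha=\beta=cL$. □

Although $AH$ is generally nonsymmetric, these bounds control GMRES for a suitable initial guess. For the system $Ax=y$, take $x_0=S(S^TAS)^{-1}S^Ty$. The initial residual lies in $\mathcal S^\perp$, where $AH$ acts as a symmetric matrix by Theorem 1. In the setting of (b), put $\chi=cL\|A^{-1}\|_2$. The usual Chebyshev estimate in the variable $\mu^2$ shows that unrestarted, right-preconditioned GMRES satisfies
$$\|y-Ax_j\|_2\le2\Big(\frac{\chi-1}{\chi+1}\Big)^{\lfloor j/2\rfloor}\|y-Ax_0\|_2 .$$

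## 5. CONCLUSIONS

The spectral projections in the nonexpansion theorem of [7] can be replaced by adding at most $k$ block Krylov vectors to $k$ arbitrary ones. Condition (3) describes exactly which enclosures can be guaranteed at depth $m$, and under this condition one vector per outlier is necessary and sufficient. The condition number bound of [7] is recovered up to the factor $c_m$. This factor is optimal at depth $m$ and does not depend on $N$, on $k$, or on the distance of the spectrum from zero.

The computable version requires outer bounds for the spectrum. It may add more vectors than the minimum, though never more than $r$, and so at most one for Lanczos Ritz vectors. The analysis concerns a fixed matrix in exact arithmetic. Rounding errors, changing matrices and performance on applications are not studied here.
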